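# A Short Proof for Offline Reinforcement Learning with Realizability and Single-policy Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhan, Huang, Huang, Jiang and Lee (2022) proved that a regularized primal-dual algorithm, PRO-RL, learns from polynomially many offline samples when two functions are realizable and one policy is covered. Their proof passes through seven lemmas. These include uniform convergence over the product of two function classes, a state-by-state analysis of policy normalization, and the performance difference lemma.

We prove the same theorem, for the same algorithm and under the same assumptions, without these three steps. The proof consists of two chains of inequalities, and the only theorem it quotes is Hoeffding's inequality. It also halves the bound on the loss in return.

## 1 Introduction

In offline reinforcement learning (RL), a policy must be learned from a fixed set of transitions. Classical guarantees ask the data to cover every policy and the function class to be closed under Bellman updates. Zhan et al. (2022) removed both requirements at once. Their algorithm, PRO-RL, estimates the density ratio of a regularized optimal policy and normalizes the estimate into a policy. The proof of their main theorem has two parts:

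- **(Estimation)** The learned ratio is close to its target. They control the empirical Lagrangian at every pair of candidate functions, and then bound the five terms of an error decomposition.
- **(Policy extraction)** An accurate ratio gives a good policy. Normalization is nonlinear, and it is discontinuous at states of zero mass, so they allocate the error among the states and argue by cases. They then pass to returns through value functions and the performance difference lemma (Kakade and Langford, 2002).

This leads to the question:

> ***How much of this machinery does the theorem need?***

We show that strong concavity, Hoeffding's inequality and the triangle inequality are enough. The complete proof is Section 5.2, and Table 1 compares it with the original. It rests on two observations.

1. The algorithm ranks weights by a score, and every score can be compared with one number, the value of the saddle point. This needs only one-sided deviations, along one row and one column of the payoff matrix.
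2. Both policy extraction bounds are triangle inequalities through the same distribution, which takes its states from the target policy and its actions from the learned one. This step needs no division by state masses, no case analysis and no $Q$-function.

**Table 1.** The two proofs. Numbers of results in Zhan et al. (2022) refer to the arXiv version throughout.

| Step | Zhan et al. (2022) | This paper |
|---|---|---|
| Concentration | Two-sided, on all of $\mathcal V\times\mathcal W$ (Lemmas 5, 6) | One-sided, on one row and one column |
| Error of the ratio | Five-term decomposition and strong concavity (Lemmas 7, 8) | Strong concavity and the chain (9) |
| Ratio to policy | Per-state errors, quotients of masses, two cases (Lemma 9) | Right half of (11) |
| Policy to return | Value functions, telescoping along trajectories (Lemmas 10, 12) | Left half of (11) |

### 1.1 Related works

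**Regularized saddle-point estimators.** The closest work is Zhan et al. (2022), and we know of no simpler proof of their theorem in the later literature. Huang and Jiang (2022) adapt their technique to off-policy function estimation. Bennett et al. (2023) prove an analogous bound for instrumental variable regression, in terms of the uniform deviation over a product class. Our estimation step keeps the central idea of these works, which is to combine max-min optimality with strong concavity at the true multiplier.

**Perturbation of occupancies.** The left half of (11) is a known bound. Achiam et al. (2017, Lemma 3) and Xu et al. (2019) obtain versions of it from resolvent identities. Fan and Ramadge (2020) use contraction of the Bellman flow, as we do. The right half is established, by cases, within the proof of Lemma 9 of Zhan et al., and comparing conditional distributions through a hybrid joint distribution is a standard device. We claim neither inequality as new. Our contribution is the shorter proof, in which one hybrid gives both.

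**Other guarantees under partial coverage.** Chen and Jiang (2022), Rashidinejad et al. (2022), Ozdaglar et al. (2023) and Ko et al. (2025) treat MDPs with different algorithms, under gap, completeness-type or all-policy realizability conditions. Their results do not imply the theorem considered here.

## 2 Preliminaries

**Markov decision process (MDP).** Fix finite sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, a discount $\gamma\in[0,1)$ and an initial distribution $\mu_0$. For a vector $x$ on $\mathcal S\times\mathcal A$, write $x(s)=\sum_a x(s,a)$ and $\|x\|_1=\sum_{s,a}|x(s,a)|$. The occupancy and the return of a policy $\pi$ are

$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,a_t=a),\qquad J(\pi)=\sum_{s,a}d^\pi(s,a)r(s,a).$$

Thus $d^\pi$ is a probability distribution with $d^\pi(s,a)=d^\pi(s)\pi(a|s)$. Separating the term $t=0$ shows that it solves the flow equation

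$$d(s)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}P(s|s',a')\,d(s',a')\qquad\text{for all }s.\tag{1}$$

**Offline RL.** The dataset $\mathcal D$ consists of $n$ i.i.d. tuples $z=(s,a,r,s')$ with $(s,a)\sim d^D$, $r=r(s,a)$ and $s'\sim P(\cdot|s,a)$. A second dataset $\mathcal D_0$ consists of $n_0$ i.i.d. states $s_{0,j}\sim\mu_0$. The learner knows a behavior policy $\pi_D$ with $d^D(s,a)=d^D(s)\pi_D(a|s)$. We write $\|w\|_{2,d^D}^2=\mathbb E_{d^D}[w^2]$.

## 3 Algorithm: PRO-RL

This section recalls the construction of Zhan et al. (2022). Fix $\alpha>0$ and a continuously differentiable, strongly convex $f:\mathbb R\to\mathbb R$. The regularized problem maximizes $\sum_{s,a}d(s,a)r(s,a)-\alpha\mathbb E_{d^D}[f(w)]$ over weights $w\ge0$ for which $d=w\,d^D$ satisfies (1). Its Lagrangian is

$$\begin{aligned}L_\alpha(v,w)={}&\sum_{s,a}d(s,a)r(s,a)-\alpha\mathbb E_{d^D}[f(w)]\\&+\sum_s v(s)\Big[(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}P(s|s',a')d(s',a')-d(s)\Big].\end{aligned}\tag{2}$$

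The two functions to be realized form a primal-dual optimum $(v_\alpha^*,w_\alpha^*)$, that is, a saddle point with $w_\alpha^*\ge0$:

$$L_\alpha(v_\alpha^*,w)\le L_\alpha(v_\alpha^*,w_\alpha^*)\le L_\alpha(v,w_\alpha^*)\qquad\text{for all }v\in\mathbb R^{\mathcal S},\ w\ge0.\tag{3}$$

Put $d_\alpha^*=w_\alpha^*d^D$. An affine function of $v$ with a minimum is constant, so the brackets in (2) vanish at $w_\alpha^*$. Hence $d_\alpha^*$ satisfies (1), and by (3) it solves the regularized problem.

Let $\ell_{v,w}(z)=w(s,a)\big(r+\gamma v(s')-v(s)\big)-\alpha f(w(s,a))$. Regrouping (2) gives the first formula below, and the second defines its sample version:

$$L_\alpha(v,w)=(1-\gamma)\mathbb E_{\mu_0}[v]+\mathbb E[\ell_{v,w}(z)],\qquad \hat L_\alpha(v,w)=\frac{1-\gamma}{n_0}\sum_{j=1}^{n_0}v(s_{0,j})+\frac1n\sum_{i=1}^n\ell_{v,w}(z_i).$$

Given finite classes $\mathcal V$ and $\mathcal W$, the algorithm selects

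$$\textbf{PRO-RL:}\qquad \hat w\in\arg\max_{w\in\mathcal W}\ \min_{v\in\mathcal V}\hat L_\alpha(v,w).\tag{4}$$

It returns $\hat\pi(a|s)\propto\hat w(s,a)\pi_D(a|s)$. The target policy is $\pi_\alpha^*(a|s)\propto d_\alpha^*(s,a)$. Each policy is uniform where its normalizer is zero. With $\hat d=\hat w\,d^D$, all we use about these definitions is that

$$\hat d(s,a)=\hat d(s)\hat\pi(a|s),\qquad d_\alpha^*(s,a)=d_\alpha^*(s)\pi_\alpha^*(a|s)\qquad\text{for all }s,a.\tag{5}$$

At a state of zero mass, the identity reads $0=0$.

## 4 Main results

**Assumption 1** ($\pi_\alpha^*$-concentrability). $d_\alpha^*\le B_w\,d^D$.

**Assumption 2** (Realizability). $v_\alpha^*\in\mathcal V$ and $w_\alpha^*\in\mathcal W$.

**Assumption 3** (Boundedness). Every $w\in\mathcal W$ satisfies $0\le w\le B_w$, and every $v\in\mathcal V$ satisfies $\|v\|_\infty\le B_v$.

**Assumption 4** (Regularizer). $f$ is non-negative and $M_f$-strongly convex, with $|f|\le B_f$ and $|f'|\le B_{f'}$ on $[0,B_w]$.

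These are Assumptions 1–6 of Zhan et al., except that they fix $B_v=(\alpha B_{f'}+1)/(1-\gamma)$ and we allow any value. For $\delta\in(0,1)$, put $B_e=(1+\gamma)B_v+1$ and

$$\epsilon_{\rm stat}=(1-\gamma)B_v\sqrt{\frac{2\log\frac{2(|\mathcal V|+1)}{\delta}}{n_0}}+(\alpha B_f+B_wB_e)\sqrt{\frac{2\log\frac{2(|\mathcal V|+|\mathcal W|)}{\delta}}{n}}.$$

Their error term $\mathcal E$ is the same expression with the logarithms $\log(4|\mathcal V|/\delta)$ and $\log(4|\mathcal V||\mathcal W|/\delta)$. Hence $\epsilon_{\rm stat}\le\mathcal E$.

**Theorem 1** (Learning $\pi_\alpha^*$). *Let $\alpha>0$ and let Assumptions 1–4 hold. With probability at least $1-\delta$,*

$$\begin{aligned}2\,|J(\pi_\alpha^*)-J(\hat\pi)|&\le\frac1{1-\gamma}\,\mathbb E_{s\sim d_\alpha^*}\|\pi_\alpha^*(\cdot|s)-\hat\pi(\cdot|s)\|_1\\&\le\frac2{1-\gamma}\,\|\hat w-w_\alpha^*\|_{2,d^D}\le\frac4{1-\gamma}\sqrt{\frac{\epsilon_{\rm stat}}{\alpha M_f}}.\end{aligned}\tag{6}$$

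Theorem 1 of Zhan et al. is (6) with $J(\pi_\alpha^*)-J(\hat\pi)$ on the left and $\mathcal E$ on the right, so each of its three inequalities follows. Their Corollary 1 follows as well, with the constant $2^{11}$ where their proof has $2^{17}$.

**Corollary 1** (Competing with $\pi_0^*$). *Let $\pi_0^*$ be an optimal policy with $d^{\pi_0^*}\le B_{w,0}\,d^D$, and let $|f|\le B_{f,0}$ on $[0,B_{w,0}]$. Given $\epsilon>0$, let Assumptions 1–4 hold for $\alpha=\epsilon/(2B_{f,0})$. If*

$$n\ge\frac{2^{11}(\epsilon B_f+2B_wB_eB_{f,0})^2}{\epsilon^6M_f^2(1-\gamma)^4}\log\frac{4|\mathcal V||\mathcal W|}{\delta},\qquad n_0\ge\frac{2^{11}(2B_vB_{f,0})^2}{\epsilon^6M_f^2(1-\gamma)^2}\log\frac{4|\mathcal V|}{\delta},$$

*then $J(\pi_0^*)-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix B. ∎

**Remark 1** (Arbitrary data distributions). Replace the set $\{w\ge0\}$ in (3) by the box $\{0\le w\le B_w\}$, and assume that the resulting saddle point is realizable. Assumption 1 then holds automatically. The box is convex and contains $\mathcal W$, so the proof of Theorem 1 applies unchanged. That proof never uses the sign of $f$.

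In this setting Corollary 1 holds for $f$ of any sign, with $2B_f$ in place of $B_{f,0}$, against every policy satisfying $d^\pi\le B_wd^D$ (Appendix B). This recovers Theorem 3 and Corollaries 3 and 4 of Zhan et al., the last of which assumes coverage of $\pi_0^*$ alone.

## 5 Analysis of PRO-RL (Theorem 1)

We drop the subscript $\alpha$ and write $\Lambda=L(v^*,w^*)$.

### 5.1 Intuition: one threshold and one hybrid

PRO-RL gives each weight $w$ the score $\min_v\hat L(v,w)$. No $v$ can push the score of $w^*$ much below $\Lambda$. The single function $v^*$ pushes the score of every weight far from $w^*$ well below $\Lambda$. So the winner is near $w^*$.

The estimate $\hat d$ and the true occupancy $d^{\hat\pi}$ both choose actions by $\hat\pi$. If we let $d^*$ choose its actions by $\hat\pi$ too, then comparing it with either of them only involves state marginals.

### 5.2 Proof of Theorem 1

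**Bounding $\|\hat w-w^*\|_{2,d^D}$.** The function $L(v^*,\cdot)$ is an affine function minus $\alpha\mathbb E_{d^D}[f(\cdot)]$. By (3), its derivative at $w^*$ towards any $w\in\mathcal W$ is at most zero. The strong convexity bound $f(y)\ge f(x)+f'(x)(y-x)+\frac{M_f}2(y-x)^2$ therefore gives

$$L(v^*,w)\le\Lambda-\frac{\alpha M_f}2\|w-w^*\|_{2,d^D}^2.\tag{7}$$

Hoeffding's inequality (Hoeffding, 1963) says that an average of $m$ i.i.d. variables in $[-B,B]$ exceeds its mean by more than $B\sqrt{2\log(1/p)/m}$ with probability at most $p$. Apply it to two lists of functions, dividing a failure probability of $\delta/2$ equally within each list:

- on $\mathcal D_0$, the $|\mathcal V|+1$ functions $v^*$ and $-v$ for $v\in\mathcal V$, which are bounded by $B_v$;
- on $\mathcal D$, the $|\mathcal V|+|\mathcal W|$ functions $\ell_{v^*,w}$ for $w\in\mathcal W$ and $-\ell_{v,w^*}$ for $v\in\mathcal V$, which are bounded by $\alpha B_f+B_wB_e$.

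Since $L(v,w^*)\ge\Lambda$, with probability at least $1-\delta$ we have

$$\hat L(v,w^*)\ge\Lambda-\epsilon_{\rm stat}\ \ \text{for all }v\in\mathcal V,\qquad \hat L(v^*,w)\le L(v^*,w)+\epsilon_{\rm stat}\ \ \text{for all }w\in\mathcal W.\tag{8}$$

On this event, (4) and realizability give

$$\Lambda-\epsilon_{\rm stat}\le\min_{v\in\mathcal V}\hat L(v,w^*)\le\min_{v\in\mathcal V}\hat L(v,\hat w)\le\hat L(v^*,\hat w)\le\Lambda-\frac{\alpha M_f}2\|\hat w-w^*\|_{2,d^D}^2+\epsilon_{\rm stat}.\tag{9}$$

Thus $\|\hat w-w^*\|_{2,d^D}\le2\sqrt{\epsilon_{\rm stat}/(\alpha M_f)}$, which is the last inequality of (6).

**Bounding the policy error and the return.** Define the hybrid $q(s,a)=d^*(s)\hat\pi(a|s)$. Each of $q$, $\hat d$ and $d^{\hat\pi}$ has the form $x(s)\hat\pi(a|s)$, so the $\ell_1$ distance between two of them equals the distance between their state marginals. Therefore

$$\begin{aligned}\|q-\hat d\|_1&=\sum_s|d^*(s)-\hat d(s)|\le\|d^*-\hat d\|_1,\\ \|q-d^{\hat\pi}\|_1&=\gamma\sum_s\Big|\sum_{s',a'}P(s|s',a')\,(d^*-d^{\hat\pi})(s',a')\Big|\le\gamma\|d^*-d^{\hat\pi}\|_1,\end{aligned}\tag{10}$$

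where the second line uses (1) for $d^*$ and for $d^{\hat\pi}$. The triangle inequality, applied once with each line, yields

$$(1-\gamma)\,\|d^*-d^{\hat\pi}\|_1\ \le\ \|d^*-q\|_1\ \le\ 2\,\|d^*-\hat d\|_1.\tag{11}$$

The left inequality holds for any policy in place of $\hat\pi$. For $\pi^*$ the hybrid is $d^*$ itself, which confirms the standard fact that $d^*=d^{\pi^*}$. It remains to read off the three norms in (11).

- Both occupancies have mass one, so $2|J(\pi^*)-J(\hat\pi)|=|\langle d^*-d^{\hat\pi},\,2r-1\rangle|\le\|d^*-d^{\hat\pi}\|_1$.
- By (5), $\|d^*-q\|_1=\mathbb E_{s\sim d^*}\|\pi^*(\cdot|s)-\hat\pi(\cdot|s)\|_1$.
- By Cauchy–Schwarz, $\|d^*-\hat d\|_1=\mathbb E_{d^D}|w^*-\hat w|\le\|\hat w-w^*\|_{2,d^D}$.

Dividing (11) by $1-\gamma$ gives the first two inequalities of (6). ∎

## Appendix A Discussion: separating the two classes

This appendix is not needed for the results above. Because (8) treats $\mathcal V$ and $\mathcal W$ separately, its second half can be sharpened alone by the usual variance localization. The size of $\mathcal W$ then enters only at rate $1/n$.

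**Proposition 1.** *Let $K=B_e+\alpha B_{f'}$ and $\iota=\log(|\mathcal W|/\delta)$, and let $\epsilon_{\mathcal V}$ be $\epsilon_{\rm stat}$ with $|\mathcal W|$ replaced by $1$. Under the assumptions of Theorem 1, with probability at least $1-2\delta$,*

$$\|\hat w-w^*\|_{2,d^D}^2\le\frac8{\alpha M_f}\left[\epsilon_{\mathcal V}+\Big(\frac{K^2}{\alpha M_f}+KB_w\Big)\frac\iota n\right].$$

*Proof.* Let $U_w=\ell_{v^*,w}-\ell_{v^*,w^*}$. Its sample mean is $\bar U_w=\hat L(v^*,w)-\hat L(v^*,w^*)$. Apply (8) with $\{w^*\}$ in place of $\mathcal W$. Together with the two middle inequalities of (9), this gives $\bar U_{\hat w}\ge-2\epsilon_{\mathcal V}$ with probability at least $1-\delta$.

By Bernstein's inequality (Boucheron et al., 2013, Chapter 2), if $|U|\le b$, then the mean of $n$ independent copies of $U$ is at most $\mathbb EU+\sqrt{2\mathbb E[U^2]\iota/n}+2b\iota/n$ with probability at least $1-e^{-\iota}$. Here $|U_w|\le K|w-w^*|\le KB_w$. Write $\Delta_w=\|w-w^*\|_{2,d^D}$. By (7), a union bound and the AM–GM inequality, with probability at least $1-\delta$ every $w\in\mathcal W$ satisfies

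$$\bar U_w\le-\frac{\alpha M_f}2\Delta_w^2+K\Delta_w\sqrt{\frac{2\iota}n}+\frac{2KB_w\iota}n\le-\frac{\alpha M_f}4\Delta_w^2+2\Big(\frac{K^2}{\alpha M_f}+KB_w\Big)\frac\iota n.$$

Take $w=\hat w$ and rearrange. ∎

The first two inequalities of (6) are deterministic. So in Corollary 1, with the other parameters fixed, $n$ of order $\epsilon^{-6}\log(4|\mathcal V|/\delta)+\epsilon^{-4}\log(2|\mathcal W|/\delta)$ suffices.

## Appendix B Proof of Corollary 1

We bound the regularization bias as Zhan et al. do. Let $w_0=d^{\pi_0^*}/d^D$, with $0/0=0$. The brackets in (2) vanish at both $w_0$ and $w_\alpha^*$, so the left inequality of (3) reads

$$J(\pi_0^*)-J(\pi_\alpha^*)\le\alpha\,\mathbb E_{d^D}[f(w_0)-f(w_\alpha^*)].$$

Since $f\ge0$, the right side is at most $\alpha B_{f,0}=\epsilon/2$.

The stated sample sizes make each of the two terms of $\mathcal E$ at most

$$\frac{\epsilon^3M_f(1-\gamma)^2}{64B_{f,0}}=\frac{\alpha M_f(1-\gamma)^2\epsilon^2}{32}.$$

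By Theorem 1, with probability at least $1-\delta$,

$$J(\pi_\alpha^*)-J(\hat\pi)\le\frac2{1-\gamma}\sqrt{\frac{\mathcal E}{\alpha M_f}}\le\frac\epsilon2.$$

Adding the two bounds proves the corollary.

In the setting of Remark 1, take $w_0=d^\pi/d^D$ for the covered policy $\pi$. Both $w_0$ and $w_\alpha^*$ lie in the box, so the bias is at most $2\alpha B_f$ whatever the sign of $f$. The same calculation applies with $2B_f$ in place of $B_{f,0}$. ∎
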